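# Learning Rewards in Stackelberg Games: A Short Local Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who faces a boundedly rational follower can learn the follower's reward by committing to informative policies. Bergerault, Kone and Ramponi (2026) gave an algorithm for this task with Stackelberg sub-optimality $\tilde{\mathcal O}(d/\sqrt K)$ after a warm-up and $K$ adaptive rounds. Their proof develops a self-concordance theory for softmax models and imports a confidence sequence. We prove their theorem, for the same algorithm and warm-up budget, from four short lemmas. The only concentration result we use is Ville's inequality. The main step averages the likelihood ratio over a small symmetric set around the true parameter, which localizes the estimator and bounds its error at the same time. The resulting bound is also stronger: it does not depend on the inverse temperature, the parameter norm or the ambient dimension.

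## 1 Introduction

The value of a commitment depends on how the other player reacts to it. When that player's incentives are unknown, the leader must infer them from play, and can choose its commitments for this purpose. Bergerault, Kone and Ramponi (2026), henceforth BKR, study this active form of inverse reinforcement learning (IRL). Their algorithm plays a fixed warm-up schedule. It then alternates between computing the maximum likelihood estimator (MLE) and playing the policy with the largest estimated information gain. Their main theorem (Theorem 3, stated formally in their Appendix F.2) bounds the loss from optimizing against the final estimate.

Their analysis begins with a confidence bound over the whole parameter ball. Its radius grows with the length of the warm-up, while the warm-up must be long compared with that radius. They solve this implicit inequality to localize the MLE. They then apply the confidence bound a second time, using self-concordance to pass between pointwise and integrated information matrices. This suggests a question:

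> *can the whole analysis be carried out in one fixed neighborhood of the true parameter?*

We show that it can.

**Contributions**

- We give a self-contained proof of BKR's main theorem (Corollary 1). One local argument (Lemma 3) replaces the imported confidence sequence, the separate localization certificate and the implicit inequality for the warm-up length.
- A direct comparison of two variances (Lemma 1) replaces the nine lemmas of their self-concordance appendix. No third derivatives or integrated information matrices appear.
- The same proof removes the term $d\eta S$ from their rate, replaces $d$ by the identifiable dimension, and allows a shorter warm-up (Theorem 1).

**Related work** To our knowledge, BKR's is the only earlier proof of the theorem. We keep their division of the problem into estimation and design. The closest later result is by Villin et al. (2026), who analyze a similar two-phase method for single-agent IRL using feature concentration, self-concordance and localization. Our volume argument is that of Blum and Kalai (1999), which Lee, Yun and Jun (2024) applied to likelihood ratios over the whole parameter set. Appendix A gives further credits.

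## 2 Preliminaries and formal setup

**Notation** We write $\Delta(\mathcal A)$ for the distributions on a finite set $\mathcal A$, and identify an action with its point mass. Let $\|u\|_M^2=u^\top Mu$ and $\log_+x=\log\max\{e,x\}$. For $P\succ0$ and $M\succeq0$, diagonalizing $P^{-1/2}MP^{-1/2}$ gives

$$M\preceq \operatorname{tr}(P^{-1}M)\,P,\qquad \det(P+M)\ge\big(1+\operatorname{tr}(P^{-1}M)\big)\det P. \tag{1}$$

Ville's inequality (Ville, 1939) states that a nonnegative martingale $(X_k)$ with mean one satisfies $\mathbb P(\exists k: X_k\ge1/\delta)\le\delta$.

### 2.1 Modeling assumptions

The model is BKR's. The leader and the follower have finite action sets $\mathcal A$ and $\mathcal B$.

**Assumption 1 (Linear rewards).** The follower's reward is $\langle\phi(a,b),\omega\rangle$. The features $\phi(a,b)\in\mathbb R^d$ are known and have Euclidean norm at most $1$. The unknown $\omega$ lies in $\Omega=\{\theta:\|\theta\|_2\le S\}$.

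**Assumption 2 (Bounded rationality).** The follower answers $\mu\in\Delta(\mathcal A)$ with a fresh sample from its entropy-regularized best response $\nu_\mu^\omega$. Here $\eta>0$ is known and, for every $\theta\in\mathbb R^d$,

$$\nu_\mu^\theta(b)\propto\exp\big(\eta\langle\psi_\mu(b),\theta\rangle\big),\qquad \psi_\mu(b)=\sum_a\mu(a)\phi(a,b).$$

**Assumption 3 (Non-degeneracy).** The space $\mathcal G$ spanned by the differences $\phi(a,b)-\phi(a,b')$ has dimension $d^\diamond\ge1$. In particular, $|\mathcal B|\ge2$.

### 2.2 Learning objective

For a leader reward $r_1$, put $R_{\max}=\max_{a,b}|r_1(a,b)|$ and

$$J_\theta(\mu)=\sum_{a,b}\mu(a)\nu_\mu^\theta(b)\,r_1(a,b),\qquad \operatorname{SubOpt}_\theta(\mu)=\max_{\mu'}J_\theta(\mu')-J_\theta(\mu).$$

The learner seeks an estimate $\hat\omega$ such that every maximizer of $J_{\hat\omega}$ has small $\operatorname{SubOpt}_\omega$.

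## 3 A local analysis of active Stackelberg IRL

### 3.1 Combining localization and estimation

The Fisher information of a policy is

$$\mathcal I_\mu(\theta)=\eta^2\operatorname{Cov}_{\nu_\mu^\theta}[\psi_\mu]=-\nabla_\theta^2\log\nu_\mu^\theta(b)\qquad\text{for any }b.$$

The leader plays $n$ warm-up rounds and then $K$ online rounds. For $0\le k\le K$, let $\mathcal L_k(\theta)$ be the sum of $\log\nu_\mu^\theta(b)$ over the first $n+k$ observed pairs $(\mu,b)$. This function is concave, and $G_k(\theta)=-\nabla^2\mathcal L_k(\theta)$ is the sum of the corresponding matrices $\mathcal I_\mu(\theta)$. Let $\hat\omega_k$ be any maximizer of $\mathcal L_k$ over $\Omega$.

> **Proof roadmap**
>
> (i) *Warm-up.* The warm-up determines a symmetric convex set $D$ of perturbations of $\omega$. Each of them changes every response probability, and hence every information matrix, by a factor of at most $e$ (Lemmas 1 and 2).
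>
> (ii) *Estimation.* Averaging the likelihood ratio over $D$ bounds its maximum on $D$. If an MLE lay outside $\omega+D$, the ratio would exceed this bound where the segment from $\omega$ to the MLE leaves that set (Lemma 3).
>
> (iii) *Design.* If some policy is poorly covered at the end, every greedy round must have substantially increased $\det G_k(\omega)$. This determinant grows only polynomially in $K$ (Lemma 4).

### 3.2 The algorithm and its guarantee

The following is BKR's Algorithm 1 with regularizer $\lambda=0$, as in their theorem. Ties may be broken by any rule that depends only on the past.

> **Algorithm 1 (BKR).** Inputs: $K\ge1$, a warm-up length $n$ and a tolerance $\epsilon\in(0,1]$.
>
> *Warm-up phase.* Before any play, compute $w\in\Delta(\mathcal A)$ with support size $s\le d^\diamond(d^\diamond+1)/2+1$ such that $W=\sum_a w_a\mathcal I_a(0)$ has range $\mathcal G$ and
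> $$\max_a\operatorname{tr}\big(W^\dagger\mathcal I_a(0)\big)\le(1+\epsilon)d^\diamond. \tag{2}$$
> Play a fixed schedule of $n$ actions in which each $a$ occurs at least $(n-s)w_a$ times.
>
> *Online phase.* For $k=1,\dots,K$, play
> $$\mu_k\in\arg\max_{\mu\in\Delta(\mathcal A)}\operatorname{tr}\big(G_{k-1}(\hat\omega_{k-1})^\dagger\,\mathcal I_\mu(\hat\omega_{k-1})\big) \tag{3}$$
> and observe the response.
>
> *Output* $\hat\omega=\hat\omega_K$.

Here $\dagger$ denotes the pseudo-inverse. Condition (2) is the stopping test of BKR's Frank–Wolfe routine, and Remark 2 checks that this routine stops. Define

$$\beta=d^\diamond\log(40K)+\log\frac1\delta,\qquad n_0=2(1+\epsilon)e^{2\eta S}|\mathcal B|\,d^\diamond .$$

**Theorem 1.** *Let $K\ge1$ and $\delta\in(0,1)$. Suppose that*

$$n-s\ge8\beta n_0,\qquad\text{or that}\qquad n-s\ge n_0\ \text{ and }\ 4\eta S\le1. \tag{4}$$

*Then, with probability at least $1-\delta$, for every leader reward $r_1$ and every $\hat\mu$ with $\operatorname{SubOpt}_{\hat\omega}(\hat\mu)=0$,*

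$$\operatorname{SubOpt}_\omega(\hat\mu)\le8e^3R_{\max}\sqrt{\frac{d^\diamond\beta\log(1+K/4)}{K}}.$$

BKR's warm-up length is the larger of two constants. With $c=8(1+3\epsilon)e^{2\eta S}|\mathcal B|d^\diamond d$, these are

$$C_{\rm rounding}=\frac{(1+\epsilon)s}{\epsilon},\qquad C_{\rm certificate}=2c\Lambda,\qquad\text{where }\Lambda=\log_+\frac{4e\eta SK}{\delta d}+\log c.$$

**Corollary 1 (BKR's main theorem).** *If $n\ge\max\{C_{\rm rounding},C_{\rm certificate}\}$, then with probability at least $1-\delta$, every $\hat\mu$ with $\operatorname{SubOpt}_{\hat\omega}(\hat\mu)=0$ satisfies*

$$\operatorname{SubOpt}_\omega(\hat\mu)\le8e^3R_{\max}\log(40K)\sqrt{\frac{d^\diamond(d^\diamond+\log\delta^{-1})}{K}}.$$

*Since $d^\diamond\le d$, this implies their bound $\tilde{\mathcal O}\big(R_{\max}\sqrt{d^\diamond(d\eta S+\log\delta^{-1}+d)/K}\big)$.*

The complete proofs are in Appendices B–D.

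**Remark 1.** BKR's term $d\eta S$ comes from a term $d\log n$ in their confidence radius. Our radius $\beta$ does not involve $n$. After their theorem, BKR also display a bound of order $\sqrt{d/K}$ in expectation. That display is not part of the theorem, whose rate is linear in $d$, and we do not prove it.

## 4 Conclusion

BKR's guarantee follows from a variance comparison, one averaged likelihood ratio and a determinant bound. Because the argument stays near the true parameter, $\eta$ and $S$ enter only through the length of the warm-up.

**Future directions** The warm-up is still exponential in $\eta S$. It would be useful to know under which conditions on the features the greedy rule needs no warm-up.

# Appendix

## A Previous work

**Comparing information matrices** The matrix inequality in Lemma 1 appears in BKR, who derive it from third-derivative bounds in the manner of Bach (2010). Our proof uses the bounded-perturbation argument of Holley and Stroock (1987).

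**Likelihood mixtures and localization** Shrinking a uniform prior toward a point is the device of Blum and Kalai (1999) and Lee, Yun and Jun (2024). Ziemann (2024) uses uniform priors on ellipsoids to prove a Bernstein inequality. Localizing a concave maximization by looking at the boundary of a neighborhood is classical (Hjort and Pollard, 1993), and warm-ups serve this purpose in logistic bandits (Faury et al., 2022). Lemma 3 combines these ideas by using the localization set itself as the prior.

**Active reward learning** Villin et al. (2026), building on Schlaginhaufen and Kamgarpour (2026), also measure error in the information matrix at the true parameter and work in the identifiable subspace. Their radius depends on the total number of rounds, including the warm-up. Zhang (2026) studies cumulative regret against a quantal follower, with a different algorithm.

**Greedy design** Lemma 4 is the determinant argument of Wynn (1970), familiar as the elliptical potential method (Abbasi-Yadkori et al., 2011). BKR use this method too.

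## B Comparing softmax responses

We first reduce to the identifiable space. The component of $\psi_\mu(b)$ orthogonal to $\mathcal G$ does not depend on $b$. Projecting all features and parameters onto $\mathcal G$ therefore changes no response, likelihood or information matrix. It preserves the norm bounds and maps $\Omega$ onto the ball of radius $S$ in $\mathcal G$. From now on we work in $\mathcal G\cong\mathbb R^{d^\diamond}$, where $W\succ0$.

Define

$$\sigma(u)=\eta\max_{a,b,b'}\langle\phi(a,b)-\phi(a,b'),u\rangle\le2\eta\|u\|_2 .$$

For every $\mu$, averaging over $a$ shows that the function $f=\eta\langle\psi_\mu(\cdot),u\rangle$ satisfies $\max f-\min f\le\sigma(u)$. Its variance under $\nu_\mu^\theta$ is $\|u\|^2_{\mathcal I_\mu(\theta)}$.

**Lemma 1 (Change of parameter).** *For all $\theta,u\in\mathcal G$ and $\mu\in\Delta(\mathcal A)$,*

$$e^{-\sigma(u)}\mathcal I_\mu(\theta)\preceq\mathcal I_\mu(\theta+u)\preceq e^{\sigma(u)}\mathcal I_\mu(\theta),\qquad \|\nu_\mu^{\theta+u}-\nu_\mu^\theta\|_1\le e^{\sigma(u)}\|u\|_{\mathcal I_\mu(\theta)}.$$

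*Proof.* Write $p=\nu_\mu^\theta$, $q=\nu_\mu^{\theta+u}$ and $\sigma=\sigma(u)$. With $f$ as above, $q/p=e^f/\mathbb E_pe^f\le e^\sigma$. So every $h:\mathcal B\to\mathbb R$ satisfies

$$\operatorname{Var}_q h\le\mathbb E_q(h-\mathbb E_ph)^2\le e^\sigma\operatorname{Var}_p h.$$

This gives the upper matrix bound. Exchanging $p$ and $q$ gives the lower one.

The exponential is $e^\sigma$-Lipschitz on $(-\infty,\sigma]$, and $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$. Hence

$$\|q-p\|_1^2=\big(\mathbb E_p|q/p-1|\big)^2\le\operatorname{Var}_p(q/p)\le e^{2\sigma}\operatorname{Var}_p\log(q/p)=e^{2\sigma}\operatorname{Var}_pf.\qquad\square$$

## C Warm-up analysis

Assume (4). Matrices written without an argument are evaluated at the true parameter, so $\mathcal I_\mu=\mathcal I_\mu(\omega)$ and $G_k=G_k(\omega)$. Set

$$D=\{u\in\mathcal G:\ \|u\|_{G_0}^2\le8\beta,\ \ \|u\|_2\le2S\}.$$

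This set is compact, convex and symmetric, and has nonempty interior. It is deterministic, because $G_0$ depends on the warm-up schedule and not on the responses.

**Lemma 2 (Warm-up).** *We have $G_0(\theta)\succ0$ for all $\theta\in\Omega$, so the pseudo-inverse in (3) is an inverse. Moreover:*

*(a) $\mathcal I_\mu\preceq G_0/4$ for every $\mu$, and hence $G_0\preceq G_k\preceq(1+K/4)G_0$ for $0\le k\le K$;*

*(b) $\sigma(u)\le1$ for every $u\in D$.*

*Proof.* For $\theta\in\Omega$ we have $\sigma(\theta)\le2\eta S$. Lemma 1 and the warm-up schedule give

$$G_0(\theta)\succeq e^{-2\eta S}G_0(0)\succeq e^{-2\eta S}(n-s)W\succ0.$$

A function $f$ on $\mathcal B$ with uniform average $\bar f$ satisfies $(\max f-\min f)^2\le2\sum_b(f(b)-\bar f)^2$. Apply this to $f=\eta\langle\phi(a,\cdot),u\rangle$, noting that $\nu_a^0$ is uniform. Then use (1), (2) and the last display:

$$\sigma(u)^2\le2|\mathcal B|\max_a\|u\|^2_{\mathcal I_a(0)}\le2|\mathcal B|(1+\epsilon)d^\diamond\|u\|_W^2\le\frac{n_0}{n-s}\|u\|_{G_0}^2. \tag{5}$$

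Both cases of (4) give $n-s\ge n_0$. A variance is at most a quarter of the squared range, so $\|u\|^2_{\mathcal I_\mu}\le\sigma(u)^2/4\le\|u\|_{G_0}^2/4$. This proves (a).

Part (b) follows from (5) in the first case of (4). In the second case it follows from $\sigma(u)\le2\eta\|u\|_2\le4\eta S\le1$. $\square$

**Remark 2 (The warm-up is well defined).** BKR's routine starts from a design with $W\succ0$. While (2) fails, it mixes $w$ with a violating action $a$, using the weight that maximizes the determinant. By (1), for $x\ge0$,

$$\det\frac{W+x\,\mathcal I_a(0)}{1+x}\ge\frac{1+x(1+\epsilon)d^\diamond}{(1+x)^{d^\diamond}}\,\det W.$$

At $x=0$ the factor on the right has value $1$ and derivative $\epsilon d^\diamond>0$. Each step thus multiplies $\det W$ by at least a fixed constant greater than $1$. Since $\det W$ is bounded over $\Delta(\mathcal A)$, the routine stops. Carathéodory's theorem then reduces the support to the stated size without changing $W$. The schedule exists because $\sum_a\lceil(n-s)w_a\rceil\le n$.

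## D Analysis of the main algorithm

Write $u_k=\hat\omega_k-\omega$.

### D.1 Localization and estimation

**Lemma 3 (Estimation).** *With probability at least $1-\delta$, we have $u_k\in D$ and $\|u_k\|^2_{G_k}\le8\beta$ for all $0\le k\le K$.*

*Proof.* Let $\ell_k(u)=\mathcal L_k(\omega+u)-\mathcal L_k(\omega)$. This concave function is defined on all of $\mathcal G$, whether or not $\omega+u\in\Omega$. By Lemmas 1 and 2(b), $e^{-1}G_k\preceq-\nabla^2\ell_k\preceq eG_k$ on $D$. Taylor's formula therefore gives, for $x,y\in D$,

$$\frac1{2e}\|y-x\|^2_{G_k}\le\ell_k(x)+\langle\nabla\ell_k(x),y-x\rangle-\ell_k(y)\le\frac e2\|y-x\|^2_{G_k}. \tag{6}$$

*Bounding the likelihood ratio on $D$.* Let $\mathbb E_U$ denote the average over $U$ uniform on $D$, with the data held fixed. For each $u$, the likelihood ratio $e^{\ell_k(u)}$ is a product of factors $\nu_\mu^{\omega+u}(b)/\nu_\mu^\omega(b)$, each with conditional mean one. Since $D$ is deterministic, $\mathbb E_Ue^{\ell_k(U)}$ is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$ for all $k$. We work on this event and fix $k$.

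By symmetry, $\mathbb E_UU=0$. So (6) with $x=0$ and $y=U$, together with Lemma 2(a), gives

$$\mathbb E_U\ell_k(U)\ge-\frac e2\Big(1+\frac K4\Big)8\beta\ge-5eK\beta.$$

Take any $v\in D$ and put $\rho=1/(40K)$. The set $(1-\rho)v+\rho D$ lies in $D$ and occupies a fraction $\rho^{d^\diamond}$ of its volume. By concavity and Jensen's inequality,

$$\frac1\delta\ge\rho^{d^\diamond}\,\mathbb E_Ue^{\ell_k((1-\rho)v+\rho U)}\ge\rho^{d^\diamond}\exp\big((1-\rho)\ell_k(v)-5eK\rho\beta\big).$$

Taking logarithms gives $(1-\rho)\ell_k(v)\le(1+e/8)\beta$. As $\rho\le1/40$,

$$\ell_k(v)\le1.4\,\beta\qquad\text{for all }v\in D. \tag{7}$$

*Locating the MLE.* Let $t$ be the largest number in $[0,1]$ with $\|tu_k\|^2_{G_0}\le8\beta$, and let $v=tu_k$. Since $\|u_k\|_2\le2S$, we have $v\in D$.

The segment from $\omega$ to $\hat\omega_k$ lies in $\Omega$. So the concave function $z\mapsto\ell_k(zu_k)$ on $[0,1]$ is maximal at $z=1$, and is therefore nondecreasing. Thus $\langle\nabla\ell_k(v),v\rangle\ge0$. Now (6) with $x=v$ and $y=0$, followed by (7), gives

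$$\|v\|^2_{G_0}\le\|v\|^2_{G_k}\le2e\,\ell_k(v)\le2.8e\,\beta<8\beta.$$

The strict inequality forces $t=1$. Hence $u_k=v$, which proves both claims. $\square$

### D.2 Coverage of the greedy design

**Lemma 4 (Coverage).** *If $u_0,\dots,u_{K-1}\in D$, then every $\mu\in\Delta(\mathcal A)$ satisfies*

$$\mathcal I_\mu\preceq\frac{2e^4d^\diamond\log(1+K/4)}{K}\,G_K.$$

*Proof.* Let $m\ge0$ be the least number with $\mathcal I_\mu\preceq mG_K$. Lemma 2(a) gives $m\le1/4$. For $1\le k\le K$, the first part of (1) and $G_{k-1}\preceq G_K$ give $\operatorname{tr}(G_{k-1}^{-1}\mathcal I_\mu)\ge m$.

By Lemmas 1 and 2(b), each of the two matrices in (3) is within a factor $e$ of its value at $\omega$, in the positive semidefinite order. So for every policy, the trace in (3) is within a factor $e^2$ of its value at $\omega$. Since $\mu_k$ maximizes (3),

$$\operatorname{tr}(G_{k-1}^{-1}\mathcal I_{\mu_k})\ge e^{-4}\operatorname{tr}(G_{k-1}^{-1}\mathcal I_\mu)\ge e^{-4}m.$$

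As $G_k=G_{k-1}+\mathcal I_{\mu_k}$, the second part of (1) and Lemma 2(a) give

$$(1+e^{-4}m)^K\le\frac{\det G_K}{\det G_0}\le(1+K/4)^{d^\diamond}.$$

Take logarithms and use $\log(1+x)\ge x/2$ on $[0,1]$. $\square$

### D.3 The sub-optimality guarantee

**Proof of Theorem 1.** Work on the event of Lemma 3. Then $\sigma(u_K)\le1$, and Lemmas 1, 3 and 4 give, for every $\mu$,

$$\|\nu_\mu^{\hat\omega}-\nu_\mu^\omega\|_1\le e\|u_K\|_{\mathcal I_\mu}\le4e^3\sqrt{\frac{d^\diamond\beta\log(1+K/4)}{K}}=:\alpha.$$

Hence $|J_{\hat\omega}(\mu)-J_\omega(\mu)|\le R_{\max}\alpha$ for every $\mu$ and every $r_1$. If $\hat\mu$ maximizes $J_{\hat\omega}$, then for every $\mu$,

$$J_\omega(\mu)\le J_{\hat\omega}(\hat\mu)+R_{\max}\alpha\le J_\omega(\hat\mu)+2R_{\max}\alpha.\qquad\square$$

**Proof of Corollary 1.** We check (4). The condition $n\ge C_{\rm rounding}$ is equivalent to $n-s\ge n/(1+\epsilon)$. Since $1+3\epsilon\ge(1+\epsilon)^2$ and $\Lambda\ge1$,

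$$n-s\ge\frac{2c\Lambda}{1+\epsilon}\ge8n_0\,d\Lambda\ge n_0.$$

This settles the case $4\eta S\le1$. If $4\eta S>1$, then $c\ge16d$ gives

$$\Lambda\ge\log\frac{eK}{\delta d}+\log(16d)\ge\log\frac{40K}{\delta}.$$

So $d\Lambda\ge\beta$, and $n-s\ge8\beta n_0$. Theorem 1 thus applies in both cases. The stated bound follows from $\beta\log(1+K/4)\le(d^\diamond+\log\delta^{-1})\log^2(40K)$. $\square$
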